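\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\lam}{\bm{\lambda}}
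\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\ri}{ri}

\begin{document}
\title{Existence and Size of Dual Certificates\\ in Semidefinite Problems of Arbitrary Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Recovery proofs for semidefinite relaxations usually rest on a dual certificate, but a minimizer need not have one. Hand proved that a rank-one minimizer has one if the measurements satisfy a completeness condition. We strengthen this theorem in two ways. First, for minimizers of any rank, we give a weaker condition. It is necessary and sufficient for a certificate to exist however the objective is extended off the feasible set. For minimizers with linear growth, it holds at almost every signal, whatever the measurements are. Second, and this is our main result, we show that a small random perturbation of the sensing vectors removes the need for any condition and yields certificates of polynomial size. The signal, its rank, the number of measurements and the unperturbed sensing vectors are arbitrary, and one event of high probability serves all convex objectives. For rank-one programs such as compressive PhaseLift, we also show that with high probability, if the signal is a minimizer at all, then it is the unique minimizer, has a strict certificate, and is recovered stably.
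\end{abstract}

\section{Introduction}

We study a minimizer $\X_0$ of the semidefinite program
\begin{align}
\min f(\X)\ \text{ subject to }\ \X\succeq0,\ \A(\X)=\bb. \label{sdp}
\end{align}
Here $f$ is a real-valued convex function on the real symmetric $n\times n$ matrices, $\A(\X)_i=\ip{\bA_i}{\X}$ for $i=1,\dots,m$, and $\bb=\A(\X_0)$. We ask when $\X_0$ has a dual certificate and how large that certificate must be.

Hand \cite{Hand} proved existence when $\X_0$ has rank one and $\A$ satisfies a completeness condition. His theorem gives no bound on the certificate, and checking its hypothesis involves a semidefinite feasibility problem. We first find the weakest hypothesis of this kind for a given objective, at every rank. We then show that random or slightly perturbed measurements need no hypothesis, and that their certificates have polynomial size.

\subsection{Motivating Recovery Problems}

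In phase retrieval one observes $b_i=\ip{\z_i}{\x_0}^2$ for known sensing vectors $\z_i$. These data are linear in $\X_0=\x_0\x_0^t$, which leads to
\begin{align}
\min\ \tr(\X)+\mu\|\X\|_1\ \text{ subject to }\ \X\succeq0,\ \ip{\z_i\z_i^t}{\X}=b_i, \label{phaselift}
\end{align}
where $\|\X\|_1$ is the entrywise $\ell_1$ norm. This is PhaseLift \cite{CSV} for $\mu=0$, and compressive PhaseLift \cite{LV} for $\mu>0$. The same measurements of a matrix of higher rank arise in covariance estimation.

Such programs are not generic semidefinite programs. The measurement matrices have rank one, and the data come from a low-rank matrix that may also be sparse. A generic perturbation of the $\bA_i$ destroys the first feature, and a generic perturbation of $\bb$ makes $\X_0$ infeasible. Our results keep both features.

\subsection{Dual Certificates and Strong Duality}

With the signs used in \cite{Hand}, a \emph{dual certificate} at $\X_0$ is a pair $(\lam,\Q)$ such that
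\begin{align}
\A^*\lam+\Q\in-\partial f(\X_0),\qquad \Q\preceq0,\qquad \Q\X_0=0. \label{cert}
\end{align}
Let $\F$ be the feasible set of \eqref{sdp}. The subgradient inequality turns a certificate into the bound
\begin{align}
f(\X)-f(\X_0)\ge\ip{-\Q}{\X}\ge0\qquad\text{for all }\X\in\F. \label{gap}
\end{align}
A minimizer has a certificate exactly when the duality gap is zero and the dual optimum is attained \cite[Theorem 2]{Hand}.

Write $R=\range(\X_0)$. The certificate is \emph{strict} if $\ker\Q=R$. We compare its size with
$$\ell_f=\max\{\|\G\|:\G\in\partial f(\X_0)\},$$
which is at most the Lipschitz constant of $f$ near $\X_0$.

\subsection{Certificates May Be Absent or Large}

Certificates can be missing for almost every signal, even when the objective is strongly convex.

\begin{example}\label{ex:absent}
Let $n=4$, let $\A$ measure the first row of $\X$ and the entry $X_{44}$, and let $f(\X)=\frac12\|\X\|^2+X_{24}^2$. If $\x$ has no zero entry, then $\X_0=\x\x^t$ is the unique minimizer of \eqref{sdp} and has no dual certificate.
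\end{example}

By a Schur complement, the feasible matrices are $\X_0+\bP$, where $\bP\succeq0$ is supported on rows and columns $2,3$. At such a point $f$ exceeds $f(\X_0)$ by $\x^t\bP\x+\frac12\|\bP\|^2$, so $\X_0$ is the unique minimizer. A certificate would satisfy
$$-\Q=\x\x^t+x_2x_4(\e_2\e_4^t+\e_4\e_2^t)+\A^*\lam.$$
For $\w=(0,x_3,-x_2,0)^t$ this gives $\w^t\Q\w=0$ and $\e_4^t\Q\w=-x_2x_3x_4\ne0$. No semidefinite matrix has both properties.

A certificate that does exist can be arbitrarily large.

\begin{example}\label{ex:large}
Let $n=2$, $m=1$, $\X_0=\e_1\e_1^t$ and $\bA_1=\z\z^t$, where $\z=(a,y)^t$ and $a\neq0$. Let $f(\X)=|a|^{-1}\ip{y^2\e_2\e_2^t-\z\z^t}{\X}$. Then $\ell_f=(a^2+2y^2)^{1/2}$, and the only certificate at $\X_0$ has $\lambda=1/|a|$.
\end{example}

Indeed, $\Q\e_1=0$ forces this value of $\lambda$, and then $\Q=-y^2\e_2\e_2^t/|a|\preceq0$.

\subsection{Constraint Qualifications and Earlier Work}

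Let $\y\otimes\q=\y\q^t+\q\y^t$. For a subspace $V\subset\R^n$, let
$$S_V=\{\A^*\lam+\Q:\ \Q\preceq0,\ V\subset\ker\Q\}.$$
Hand calls $\A$ complete if $\y\otimes\q\in S_R$ whenever $\y\in\R^n$ and $\q$ lies in the range of some $\A^*\lam\succeq0$ orthogonal to $\X_0$. His main theorem \cite[Theorem 4]{Hand} says that a rank-one minimizer then has a certificate. He verifies the condition for \eqref{phaselift} with $m\le n$ Gaussian sensing vectors.

Pataki \cite{Pataki} characterized the semidefinite systems for which strong duality holds for every linear objective, with no restriction on rank. Facial reduction \cite{BW,TW} restores strong duality by reformulating the program. The conditions of Hand and Pataki both fail for almost every signal in Example \ref{ex:absent}.

There are also results of a generic nature. Alizadeh, Haeberly and Overton \cite{AHO} treat programs in which all the data are generic. Gortler and Thurston \cite{GT} fix the measurements and a linear objective. They obtain a strict certificate at a unique minimizer that is generic among matrices of its rank. Oba and Tanigawa \cite{OT} extend this approach to tensegrities. Jiang and Sturmfels \cite{JS} describe the hypersurface containing the subspaces for which Pataki's closedness criterion fails. None of these results bounds the certificate.

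Bounds on dual solutions are the subject of Renegar's condition number \cite{Renegar}. Polynomial estimates of such condition numbers are known for randomly perturbed linear programs \cite{DST}, and for arbitrary cones with a fully Gaussian constraint matrix \cite{AB}. For centered Gaussian sensing vectors with $m\ge Cn$ and $C$ large, a rank-one $\X_0$ is with high probability the only feasible point, and recovery is stable \cite{CL,DH}. We know of no earlier bound on exact certificates for rank-one measurements that holds for every $m$, even in the centered Gaussian case.

\subsection{Main Results}

\subsubsection{An exact completeness condition}

Let $K$ be the sum of the ranges of all feasible matrices. For a subspace $V$ with $R\subset V\subset K$, we say that $\A$ is \emph{complete on $V$} if
\begin{align}
\y\otimes\q\in\overline{S_V}\qquad\text{for all }\y\in V,\ \q\in K^\perp. \label{complete}
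\end{align}
The vector $\y$ now ranges only over $V$, and the objective determines which $V$ is needed. Let $\I_V$ be the orthogonal projector onto $V$. At a minimizer $\X_0$, consider the subspaces $R\subset V\subset K$ for which there is a $c>0$ such that
\begin{align}
f(\X)-f(\X_0)\ge c\,\ip{\I_{V^\perp}}{\X}\qquad\text{for all }\X\in\F. \label{growth}
\end{align}
By Lemma \ref{lem:critical} there is a smallest one, which we call the \emph{critical subspace}. It equals $R$, for instance, whenever $f(\X)-f(\X_0)\ge c\|\X-\X_0\|$ on $\F$.

\begin{theorem}\label{thm:exact}
Let $\X_0$ be a minimizer of \eqref{sdp} of any rank, with critical subspace $V$. The following are equivalent:
\begin{enumerate}
\item[(a)] $\A$ is complete on $V$;
\item[(b)] every convex objective that agrees with $f$ on $\F$ has a dual certificate at $\X_0$;
\item[(c)] every such objective has a dual certificate at $\X_0$ with $\ker\Q=V$.
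\end{enumerate}
\end{theorem}

Hand's condition implies (b), and hence (a). For $V=K$, condition (a) is a form of Pataki's criterion. For smaller $V$ it can be much weaker, as the next theorem shows.

\begin{theorem}\label{thm:generic}
For every $\A$ and every $1\le r\le n$ there is a nonzero polynomial $p$ on $\R^{n\times r}$ with the following property. If $\X_0=\U\U^t$ and $p(\U)\ne0$, then $\A$ is complete on $R$.
\end{theorem}

\begin{corollary}\label{cor:generic}
At each such $\X_0$, the following hold for every convex $f$.
\begin{enumerate}
\item[(a)] $\X_0$ is a minimizer if and only if $-\partial f(\X_0)$ meets $\overline{S_R}$, that is, there are inexact certificates of every accuracy.
\item[(b)] $\X_0$ has a strict certificate if and only if \eqref{growth} holds with $V=R$ and some $c>0$.
\end{enumerate}
\end{corollary}

In contrast with \cite{GT}, the exceptional set does not depend on the objective, the objective may be nonlinear, and the minimizer need not be unique. By Example \ref{ex:absent}, the closure in (a) cannot be dropped, and the growth condition in (b) cannot be replaced by uniqueness.

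\subsubsection{Certificates of polynomial size}

We now fix an arbitrary signal and perturb the sensing vectors. Partition $\{1,\dots,N\}$ into nonempty sets $J_1,\dots,J_m$. Fix signs $s_j=\pm1$, vectors $\bar\z_j\in\R^n$ with $\|\bar\z_j\|\le1$, and $0<\sigma\le1$. Let
\begin{align}
\bA_i=\sum_{j\in J_i}s_j\,\z_j\z_j^t,\qquad \z_j\sim\mathcal N(\bar\z_j,\sigma^2\I)\ \text{ independently}. \label{model}
\end{align}
After scaling, any list of nonzero symmetric matrices can serve as the unperturbed measurements. If they are factored by their eigenvectors, the perturbation almost surely preserves the rank and signature of each. Phase retrieval is the case $N=m$, $s_j=1$. The standard Gaussian model has, in addition, $\bar\z_j=0$ and $\sigma=1$. For $0<\eta<1$, put
$$M=\frac{20Nn}{\sigma\eta}.$$
Our main theorem is the following.

\begin{theorem}\label{thm:main}
Fix a nonzero $\X_0\succeq0$ of any rank. Draw $\A$ from \eqref{model} and let $\bb=\A(\X_0)$. With probability at least $1-\eta$, both of the following hold.
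\begin{enumerate}
\item[(a)] For every convex $f$ such that $\X_0$ minimizes \eqref{sdp}, there is a dual certificate at $\X_0$ with
$$\|\lam\|\le M^{11}\ell_f,\qquad \|\Q\|\le 2M^{12}\ell_f.$$
\item[(b)] Either some feasible matrix is positive definite, or $\|\X-\X_0\|\le M^{11}\|\A(\X)-\bb\|$ for all $\X\succeq0$.
\end{enumerate}
In particular, with probability one, every convex objective minimized at $\X_0$ has a dual certificate.
\end{theorem}

No relation among $m$, $n$ and the rank is assumed. The objective may be chosen after $\A$ is drawn, and the bounds do not involve the eigenvalues of $\X_0$.

\subsubsection{Rank-one minimizers}

For rank-one signals and a fixed objective, optimality implies considerably more.

\begin{theorem}\label{thm:rankone}
Fix $\X_0=\x_0\x_0^t$ and a convex $f$ with $f(0)<f(\X_0)$. Draw $\A$ from \eqref{model} and let $\bb=\A(\X_0)$. With probability at least $1-\eta$, either $\X_0$ does not minimize \eqref{sdp}, or it has a strict certificate and
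\begin{align}
\|\X-\X_0\|\le M^{13}\|\A(\X)-\bb\|\qquad\text{whenever }\X\succeq0,\ f(\X)\le f(\X_0). \label{stable}
\end{align}
\end{theorem}

Letting $\eta\to0$ settles the existence question for compressive PhaseLift with any number of measurements.

\begin{corollary}
Fix $\x_0\ne0$, $\mu\ge0$ and $m\geq 1$, and let the $\z_i$ be independent standard Gaussian vectors. With probability one, the following are equivalent for \eqref{phaselift}: $\x_0\x_0^t$ is a minimizer; it is the unique minimizer; it has a strict dual certificate.
\end{corollary}

\subsection{Discussion}

Theorem \ref{thm:main} says that certificate arguments lose nothing in the model \eqref{model}. To prove that recovery fails with high probability, it is enough to exclude certificates of polynomial size. This remains true when $m$ lies at a phase transition, where each alternative in part (b) may have substantial probability.

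The proof conditions on all sensing vectors but one, and shows that the remaining vector is unlikely to lie near the boundary of a certain set. This strategy comes from the analysis of linear programs by Dunagan, Spielman and Teng \cite{DST}, where the set is convex. Here the constraints are quadratic in the random vector. The additional observation is that an approximate obstruction to Slater's condition must give some $\z_j\z_j^t$ a negative weight. For that $j$, the relevant set is convex in all directions orthogonal to the signal.

The proof uses only independence, the bound $\mathbb E\|\z_j\|^2\le2n$, and Lemma \ref{lem:lines}(a). Theorems \ref{thm:main} and \ref{thm:rankone} therefore hold for any sensing vectors with these properties. They do not cover dependent designs such as coded diffraction patterns.

We do not claim that the exponents are optimal, but a factor of order $1/(\sigma\eta)$ is unavoidable. In Example \ref{ex:large} with $\bar\z=\e_2$, the event $|a|\le\sigma\eta$, $|y|\le2$ has probability at least $\eta/4$, and on it $\lambda\ge\ell_f/(3\sigma\eta)$. The rank restriction in Theorem \ref{thm:rankone} is also needed. If $n=2$, $\X_0=\I$ and $f$ is the largest eigenvalue, then one rank-one measurement always leaves $\X_0$ a minimizer that is not unique.

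\subsection{Organization}

Section \ref{sec:background} collects facts from convex analysis. Section \ref{sec:proofs} proves the theorems. The probabilistic estimate behind Theorems \ref{thm:main} and \ref{thm:rankone} is proved in Section \ref{sec:lemmas}.

\subsection{Notation}

Matrices carry the inner product $\ip{\X}{\D}=\tr(\X^t\D)$. The symbol $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices. The standard basis vectors are $\e_i$, and $\ri$ denotes relative interior. For a subspace $V$, let
$$T_V=\{\D=\D^t:\ \I_{V^\perp}\D\I_{V^\perp}\succeq0\},\qquad C_V=T_V\cap\ker\A.$$
Note that $\X-\X_0\in T_R$ for all $\X\succeq0$. We fix a feasible $\bar\X$ with range $K$, obtained by averaging finitely many feasible matrices.

\section{Background Lemmas}\label{sec:background}

The matrices that have nonnegative inner product with all of $T_V$ are the $\bH\succeq0$ with $V\subset\ker\bH$. The polar cone of $S_V$ is $C_V$, so
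\begin{align}
\overline{S_V}=\{\E:\ \ip{\E}{\D}\le0\text{ for all }\D\in C_V\}. \label{polar}
\end{align}
We use two other standard facts. First, by a Schur complement, if $\E$ is positive definite on $R^\perp$, then $\X_0+t\E\succ0$ for small $t>0$. Second, by \cite[Theorem 27.4]{Rock}, $\X_0$ is a minimizer if and only if
\begin{align}
\text{some }\G\in\partial f(\X_0)\text{ satisfies }\ip{\G}{\X-\X_0}\ge0\text{ for all }\X\in\F. \label{firstorder}
\end{align}

\begin{lemma}\label{lem:critical}
At a minimizer $\X_0$ there is a smallest subspace $R\subset V\subset K$ satisfying \eqref{growth}. If $\bH\succeq0$, $\bH\X_0=0$ and $f(\X)-f(\X_0)\ge\ip{\bH}{\X}$ on $\F$, then $V\subset\ker\bH$.
\end{lemma}

\begin{proof}
A positive-semidefinite matrix with kernel $W$ dominates a positive multiple of $\I_{W^\perp}$. Applying this to $\I_{V_1^\perp}+\I_{V_2^\perp}$ shows that the subspaces satisfying \eqref{growth} are closed under intersection. Since $K$ is one of them, there is a smallest. Applying the same fact to $\bH+\I_{K^\perp}$ shows that $K\cap\ker\bH$ satisfies \eqref{growth}, so it contains $V$.
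\end{proof}

\begin{lemma}\label{lem:directions}
Let $R\subset V\subset K$. Then $\A$ is complete on $V$ if and only if $\range(\D)\subset K$ for all $\D\in C_V$. If $\A$ is complete on $R$, then every $\G$ as in \eqref{firstorder} satisfies $\ip{\G}{\D}\ge0$ for all $\D\in C_R$.
\end{lemma}

\begin{proof}
By \eqref{polar}, applied to $\pm\y\otimes\q$, completeness says that $\D V\subset K$ for all $\D\in C_V$. This certainly holds if each such $\D$ has range in $K$.

Conversely, assume completeness and let $\D\in C_V$. Write $\D=\E+\bP$, where $\bP=\I_{V^\perp}\D\I_{V^\perp}\succeq0$. The matrix $\E=\I_V\D+\D\I_V-\I_V\D\I_V$ has range in $K$, so $\bar\X+t\E\succeq0$ for small $t>0$. Hence $\bar\X+t\D$ is feasible, and $\range(\D)\subset K$.

Now let $V=R$ and $\delta>0$. The matrix $\E+\delta(\bar\X-\X_0)$ has range in $K$ and is positive definite on $K\cap R^\perp$. The Schur complement fact, applied within $K$, shows that $\X_0+t(\D+\delta(\bar\X-\X_0))$ is feasible for small $t>0$. Apply \eqref{firstorder} and let $\delta\to0$.
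\end{proof}

\section{Proofs of Main Results}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:exact}}

As in facial reduction \cite{BW}, we first find multipliers for the program restricted to $K$. Completeness on $V$ then lets us pass to the original program.

\begin{proof}
(a) $\Rightarrow$ (c). Objectives that agree on $\F$ have the same critical subspace, so it suffices to treat $f$. By \eqref{growth}, $\X_0$ minimizes $f-c\ip{\I_{V^\perp}}{\cdot}$ over $\F$. The feasible matrix $\bar\X$ lies in the relative interior of the cone $\{\X\succeq0:\range(\X)\subset K\}$. The sum rule \cite[Theorem 23.8]{Rock} therefore gives $\G\in\partial f(\X_0)$ and $\lam$ such that
$$\bH:=\I_K(\G-c\I_{V^\perp}+\A^*\lam)\I_K\succeq0,\qquad \bH\X_0=0.$$
For feasible $\X$,
$$f(\X)-f(\X_0)\ge\ip{\G}{\X-\X_0}=\ip{\bH+c\I_{V^\perp}}{\X}\ge\ip{\bH}{\X}.$$
Lemma \ref{lem:critical} gives $V\subset\ker\bH$. Every $\D\in C_V$ has range in $K$ by Lemma \ref{lem:directions}, so
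$$\ip{\G-c\I_{V^\perp}}{\D}=\ip{\bH}{\D}\ge0.$$
By \eqref{polar}, $-\G+c\I_{V^\perp}\in\overline{S_V}$.

Relative interiors commute with sums \cite[Corollary 6.6.2]{Rock}, so
$$\ri S_V=\{\A^*\lam+\Q:\ \Q\preceq0,\ \ker\Q=V\}.$$
This set contains $-c\I_{V^\perp}$. A convex cone $S$ satisfies $\overline S+\ri S\subset\ri S$ by \cite[Theorem 6.1]{Rock}. Thus $-\G\in\ri S_V$, which proves (c).

(c) $\Rightarrow$ (b) is immediate.

(b) $\Rightarrow$ (a). Let $\y\in V$, $\q\in K^\perp$ and $t>0$. The objective $f-t\ip{\y\otimes\q}{\cdot}$ agrees with $f$ on $\F$. It therefore has a certificate, with
$$\A^*\lam_t+\Q_t=t\,\y\otimes\q-\G_t,\qquad \G_t\in\partial f(\X_0).$$
By \eqref{gap} and Lemma \ref{lem:critical}, $V\subset\ker\Q_t$. Hence $\y\otimes\q-\G_t/t\in S_V$. Since $\|\G_t\|\le\ell_f$, letting $t\to\infty$ gives \eqref{complete}.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:generic} and Corollary \ref{cor:generic}}

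If completeness failed on an open set of signals, we could integrate the offending directions into a feasible curve. We use three standard facts about semialgebraic sets \cite[Chapters 2, 3 and 6]{vdD}. Sets defined from them by quantifiers are semialgebraic. If the projection of a semialgebraic set has nonempty interior, then the projection map has a continuous section over some nonempty open set. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial.

\begin{proof}[Proof of Theorem \ref{thm:generic}]
Write $K(\U)$ for the subspace $K$ belonging to the signal $\U\U^t$. Let $Z$ be the set of triples $(\U,\W,\bP)$, with $\U,\W\in\R^{n\times r}$ and $\bP\succeq0$, for which $\D=\U\W^t+\W\U^t+\bP$ satisfies
$$\A(\D)=0,\qquad \range(\D)\not\subset K(\U).$$
The last condition says that some vector is annihilated by every feasible matrix but not by $\D$. Hence $Z$ is semialgebraic, and so is its projection $Z'$ onto the first factor. When $R=\range(\U)$, every element of $T_R$ has the form $\U\W^t+\W\U^t+\bP$ with $\bP\succeq0$. By Lemma \ref{lem:directions}, $Z'$ contains every $\U$ at which completeness on $R$ fails. It suffices to show that $Z'$ has empty interior.

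Suppose otherwise. Then there are continuous maps $\W(\cdot)$ and $\bP(\cdot)$ on a nonempty open set $O$ with $(\U,\W(\U),\bP(\U))\in Z$. Let $\D(\U)$ be the corresponding matrix. By Peano's theorem, $\U'(\tau)=\W(\U(\tau))$ has a solution in $O$ for small $\tau\ge0$. Set
$$\X(\tau)=\U(\tau)\U(\tau)^t+\int_0^\tau\bP(\U(s))\,ds.$$
Then $\X(\tau)\succeq0$ and $\X'(\tau)=\D(\U(\tau))\in\ker\A$. Thus $\X(\tau)$ is feasible for the signal $\U(0)\U(0)^t$, and its range lies in $K(\U(0))$. The same is then true of $\X'(0)=\D(\U(0))$, contrary to the definition of $Z$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:generic}]
If $\X_0$ is a minimizer, Lemma \ref{lem:directions} and \eqref{polar} give $-\G\in\overline{S_R}$ for the $\G$ in \eqref{firstorder}. Conversely, any subgradient with $-\G\in\overline{S_R}$ satisfies \eqref{firstorder}, because $\F-\X_0\subset C_R$. This proves (a). In (b), necessity follows from \eqref{gap} and sufficiency from Theorem \ref{thm:exact}.
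\end{proof}

\subsection{Proofs of Theorems \ref{thm:main} and \ref{thm:rankone}}\label{sec:mainproof}

Fix a unit vector $\x\in R$ and a nonrandom closed convex cone $\Gamma$ with
\begin{align}
-\x\x^t\in\Gamma\subset T_R. \label{cone}
\end{align}
Call a unit vector $\lam\in\R^m$ an \emph{$\eps$-separator} if $\ip{\A^*\lam}{\E}\ge-\eps\|\E\|$ for all $\E\in\Gamma$. Call a matrix $\D\in\Gamma$ of unit norm an \emph{$\eps$-null direction} if $\|\A(\D)\|\le\eps$. When both exist, the system $\A(\D)=0$, $\D\in\Gamma$ is nearly ill-posed in the sense of \cite{Renegar}. Lemma \ref{lem:key} shows that this is unlikely.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $\Gamma=T_R$ and $\eps=M^{-11}$, and work on the event of Lemma \ref{lem:key}. We claim that (b) holds, that $\A$ is complete on $R$, and that
\begin{align}
\operatorname{dist}(\D,C_R)\le\eps^{-1}\|\A(\D)\|\qquad\text{for all }\D\in T_R. \label{errorbound}
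\end{align}

Suppose first that there is no $\eps$-null direction. Then $\|\D\|\le\eps^{-1}\|\A(\D)\|$ on $T_R$. This gives \eqref{errorbound} and the second alternative in (b). It also gives $C_R=\{0\}$, so $\A$ is complete on $R$ by Lemma \ref{lem:directions}.

Otherwise there is no $\eps$-separator. The support function of the compact convex set $\{\A(\E):\E\in T_R,\ \|\E\|\le1\}$ then exceeds $\eps$ at every unit vector. This set therefore contains the ball of radius $\eps$ about the origin. So for each $\D\in T_R$ there is an $\E\in T_R$ with
$$\A(\E)=-\A(\D),\qquad\|\E\|\le\eps^{-1}\|\A(\D)\|.$$
As $\D+\E\in C_R$, we obtain \eqref{errorbound}. For $\D=\I$, the matrix $\I+\E\in\ker\A$ is positive definite on $R^\perp$. Thus $\X_0+t(\I+\E)$ is feasible and positive definite for small $t>0$. This is the first alternative in (b). It gives $K=\R^n$, so completeness is trivial. The claim is proved.

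Now let $\X_0$ minimize \eqref{sdp} for a convex $f$, and take $\G$ from \eqref{firstorder}. By Lemma \ref{lem:directions}, $\ip{\G}{\cdot}$ is nonnegative on $C_R$. With \eqref{errorbound}, this yields $\ip{\G}{\D}+\eps^{-1}\ell_f\|\A(\D)\|\ge0$ on $T_R$. Equivalently,
$$\min_{\D\in T_R,\ \|\D\|\le1}\ \ \max_{\|\lam\|\le\ell_f/\eps}\ \ip{\G+\A^*\lam}{\D}\ge0.$$
Both sets are compact and convex, so the minimum and maximum can be exchanged. We obtain one $\lam$, with $\|\lam\|\le M^{11}\ell_f$, such that $\ip{\G+\A^*\lam}{\cdot}$ is nonnegative on $T_R$. Then $\Q=-\G-\A^*\lam$ satisfies \eqref{cert}. The operator norm of $\A$ is at most $M$, so $\|\Q\|\le(1+M^{12})\ell_f$. This proves (a). The last assertion follows by letting $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rankone}]
The directional derivative $f'(\X_0;\D)=\max_{\G\in\partial f(\X_0)}\ip{\G}{\D}$ is continuous and sublinear in $\D$. Let
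$$\Gamma=\{\D\in T_R:\ f'(\X_0;\D)\le0\},\qquad\eps=M^{-13}.$$
Since $f'(\X_0;-\X_0)\le f(0)-f(\X_0)<0$, the cone $\Gamma$ satisfies \eqref{cone}. Work on the intersection of the event of Lemma \ref{lem:key} with the event of probability one in Theorem \ref{thm:main}.

Suppose that $\X_0$ is a minimizer. It has a certificate, so $\A^*\lam=-\G-\Q$ for some $\G\in\partial f(\X_0)$. Both $\ip{\G}{\cdot}$ and $\ip{\Q}{\cdot}$ are nonpositive on $\Gamma$. Also $\ip{\A^*\lam}{\X_0}=\ip{\G}{-\X_0}<0$, so $\lam\ne0$. Hence $\lam/\|\lam\|$ is an $\eps$-separator, and there is no $\eps$-null direction. Each $\X$ in \eqref{stable} has $\X-\X_0\in\Gamma$, and \eqref{stable} follows.

Moreover, $\Gamma\cap\ker\A=\{0\}$, so $f'(\X_0;\cdot)$ is positive on $C_R\setminus\{0\}$. By compactness there is a $c>0$ with $f(\X)-f(\X_0)\ge c\|\X-\X_0\|$ on $\F$. The critical subspace is therefore $R$. Statement (b) of Theorem \ref{thm:exact} holds on our event, and statement (c) supplies a strict certificate.
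\end{proof}

\section{Technical Lemmas}\label{sec:lemmas}

We begin with two elementary anti-concentration bounds.

\begin{lemma}\label{lem:lines}
Let $\z\sim\mathcal N(\bar\z,\sigma^2\I)$ in $\R^n$.
\begin{enumerate}
\item[(a)] If a Borel set $\Omega$ meets every line in some fixed direction in a set of length at most $h$, then $\mathbb P(\z\in\Omega)\le h/(2\sigma)$.
\item[(b)] If $\E$ is symmetric, $\|\E\|=1$ and $\beta\in\R$, then $\mathbb P(|\z^t\E\z+\beta|\le M^{-2})\le 2n/(\sigma M)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The conditional density of $\z$ on each line is at most $1/(\sigma\sqrt{2\pi})$, which gives (a). For (b), take an eigenvector of $\E$ whose eigenvalue satisfies $|\nu|\ge n^{-1/2}$. On each line in that direction, $\z^t\E\z+\beta$ is a quadratic polynomial with leading coefficient $\nu$. It lies in $[-M^{-2},M^{-2}]$ on a set of length at most $2\sqrt{2/|\nu|}/M\le4n/M$. Now apply (a).
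\end{proof}

The main technical lemma uses the terminology of Section \ref{sec:mainproof}.

\begin{lemma}\label{lem:key}
Let $\A$ follow \eqref{model} and let $\Gamma$ satisfy \eqref{cone}. Assume either
\begin{enumerate}
\item[(i)] $\Gamma=T_R$ and $\eps=M^{-11}$, or
\item[(ii)] $\dim R=1$ and $\eps=M^{-13}$.
\end{enumerate}
With probability at least $1-\eta$, the operator norm of $\A$ is at most $M$, and an $\eps$-separator and an $\eps$-null direction do not both exist.
\end{lemma}

\begin{proof}
We use throughout that $M\ge20n$ and $M\ge20N\ge20m$.

\medskip\noindent\emph{Step 1: a set attached to each sensing vector.}
For $j\in J_i$, let $\B_j=s_j\bA_i-\z_j\z_j^t$, and let $\A_{-i}$ be $\A$ with its $i$th measurement deleted. Neither depends on $\z_j$. Define
$$\Omega_j=\Big\{\z\in\R^n:\ \z^t\E\z+\ip{\B_j}{\E}\le M^4\big(\eps+\|\A_{-i}(\E)\|\big)\text{ for all }\E\in\Gamma\text{ with }\|\E\|\le1\Big\}.$$
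This set is determined by the sensing vectors other than $\z_j$. Membership is a closed condition jointly in $\z$ and those vectors. For $\bu\in R^\perp$ and $\E\in\Gamma$, the function $t\mapsto(\z+t\bu)^t\E(\z+t\bu)$ is convex, since $\Gamma\subset T_R$. Hence $\Omega_j$ meets every line with direction in $R^\perp$ in an interval, possibly empty or unbounded.

\medskip\noindent\emph{Step 2: the good event.}
Fix an orthonormal basis $\{\bu_k\}$ of $R^\perp$. Let $L$ be the space of symmetric $\D$ with $\I_{R^\perp}\D\I_{R^\perp}=0$, and let $\Pi$ be the orthogonal projection onto $L$. Put $d=\dim L$ and $p=\min(m,d)$. Consider the following events.
\begin{enumerate}
\item[(E1)] $\sum_j\|\z_j\|^2\le M$.
\item[(E2)] $|\ip{\z_j}{\x}|\ge1/M$ for all $j$.
\item[(E3)] For all $j$ and $k$: if $\z_j\in\Omega_j$, then both points $\z_j\pm\bu_k/M$ lie in $\Omega_j$.
\item[(E4)] For each $i\le p$, the distance from $\Pi\bA_i$ to the span of $\{\Pi\bA_l:l\le p,\ l\ne i\}$ is at least $M^{-2}$.
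\item[(E5)] $|\x^t\bA_1\x|\ge M^{-2}$.
\end{enumerate}
By Markov's inequality, (E1) fails with probability at most $2Nn/M$. By Lemma \ref{lem:lines}(a), (E2) fails with probability at most $N/(\sigma M)$.

For (E3), fix $j$ and $k$ and condition on the other sensing vectors. On each line with direction $\bu_k$, a failure puts $\z_j$ inside an interval and within $1/M$ of one of its ends. Such points have total length at most $2/M$. So (E3) fails with probability at most $Nn/(\sigma M)$.

For (E4), fix $i\le p$ and $j\in J_i$, and condition in the same way. Since $p-1<d$, there is an $\E\in L$ of unit norm orthogonal to all $\bA_l$ with $l\le p$, $l\ne i$. The distance in question is at least $|\ip{\bA_i}{\E}|=|\z_j^t\E\z_j+\ip{\B_j}{\E}|$. By Lemma \ref{lem:lines}(b), (E4) fails with probability at most $2Nn/(\sigma M)$. The same lemma, with $\E=\x\x^t$, bounds the failure probability of (E5) by $2n/(\sigma M)$.

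These bounds sum to at most $8Nn/(\sigma M)<\eta$. From now on assume (E1)--(E5). For every symmetric $\E$,
$$\|\A(\E)\|\le\sum_j|\z_j^t\E\z_j|\le M\|\E\|,$$
which is the bound on the operator norm. Suppose, for a contradiction, that $\lam$ is an $\eps$-separator and $\D$ is an $\eps$-null direction.

\medskip\noindent\emph{Step 3: some sensing vector has a negative weight.}
Write $\A^*\lam=\sum_jc_j\z_j\z_j^t$, where $c_j=\lambda_is_j$ for $j\in J_i$. Testing the separator against $-\x\x^t\in\Gamma$ gives
$$\sum_jc_j\ip{\z_j}{\x}^2\le\eps.$$
Some coefficient has absolute value at least $m^{-1/2}\ge M^{-1/2}$. If every $c_j$ exceeded $-M^{-4}$, that coefficient would be positive. By (E1) and (E2), the sum would then be at least $M^{-5/2}-M^{-3}>\eps$. We may therefore fix $i$ and $j\in J_i$ with $c_j\le-M^{-4}$.

\medskip\noindent\emph{Step 4: the null direction nearly vanishes on $R^\perp$.}
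For $\E\in\Gamma$ with $\|\E\|\le1$, the separator inequality and the Cauchy--Schwarz inequality give
$$|c_j|\,\ip{s_j\bA_i}{\E}=-\lambda_i\ip{\bA_i}{\E}\le\eps+\|\A_{-i}(\E)\|.$$
The right side is nonnegative and $|c_j|\ge M^{-4}$, so $\z_j\in\Omega_j$. By (E3), the points $\z=\z_j\pm\bu_k/M$ also lie in $\Omega_j$. Taking $\E=\D$ in the definition of $\Omega_j$, and using $\|\A(\D)\|\le\eps$, we get
$$\z^t\D\z+\ip{\B_j}{\D}\le2M^4\eps,\qquad \z_j^t\D\z_j+\ip{\B_j}{\D}=s_j\ip{\bA_i}{\D}\ge-\eps.$$
Subtracting, for both choices of sign, gives
$$\frac2M|\bu_k^t\D\z_j|+\frac1{M^2}\,\bu_k^t\D\bu_k\le3M^4\eps.$$
Both terms on the left are nonnegative. Let $\bP=\I_{R^\perp}\D\I_{R^\perp}\succeq0$. Summing over $k$, we find
\begin{align}
\|\bP\|\le\tr\bP\le3nM^6\eps\le M^7\eps,\qquad \|\I_{R^\perp}\D\z_j\|\le\tfrac32nM^5\eps\le M^6\eps. \label{flat}
\end{align}

\medskip\noindent\emph{Step 5: the contradiction in case (i).}
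By (E4), every $\bm\mu\in\R^p$ satisfies
\begin{align}
\Big\|\sum_{l\le p}\mu_l\,\Pi\bA_l\Big\|\ge M^{-2}\max_l|\mu_l|\ge M^{-5/2}\|\bm\mu\|. \label{singular}
\end{align}
Suppose $m\le d$, so that $p=m$. The cone $\Gamma=T_R$ contains the subspace $L$, so the separator satisfies $\|\Pi\A^*\lam\|\le\eps$. This contradicts \eqref{singular}.

Suppose $m>d$, so that $p=d$. Then \eqref{singular} bounds the least singular value of a map between two spaces of dimension $d$, and its adjoint obeys the same bound. Hence $\|\A(\E)\|\ge M^{-5/2}\|\E\|$ for all $\E\in L$. We have $\D-\bP\in L$, and $\|\bP\|\le M^{-4}$ by \eqref{flat}. Therefore
$$\tfrac12M^{-5/2}\le\|\A(\D-\bP)\|\le\eps+M\|\bP\|\le2M^{-3}.$$
This forces $M\le16$, a contradiction.

\medskip\noindent\emph{Step 6: the contradiction in case (ii).}
Write $\D=\theta\,\x\x^t+\x\otimes\bv+\bP$ with $\bv\perp\x$. Then $\I_{R^\perp}\D\z_j=\ip{\x}{\z_j}\bv+\bP\z_j$. By (E1), (E2) and \eqref{flat},
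$$\|\bv\|\le M\big(M^6\eps+M^{15/2}\eps\big)\le2M^{17/2}\eps.$$
It follows that
$$\|\D-\theta\,\x\x^t\|\le\sqrt2\|\bv\|+\|\bP\|\le4M^{17/2}\eps\le M^{-4}.$$
In particular $|\theta|\ge1/2$. Now (E5) gives
$$\tfrac12M^{-2}\le\|\A(\theta\,\x\x^t)\|\le\eps+M^{-3}\le2M^{-3}.$$
This forces $M\le4$, again a contradiction.
\end{proof}

\end{document}
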